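# How Much Must a Precomputed Abstraction Lose in Stochastic Round-Trip Delivery?

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to plan deliveries in a Markov decision process (MDP) is to compute macro actions once and combine them for each requested subset of $k$ sites. We determine the worst-case cost of doing so, for round trips in finite MDPs whose depot and sites are always reachable, and for macros that do not see the request. The goal-seeking macros of Lane and Kaelbling lose a factor $(1+o(1))k/\ln k$, even when their outcomes are deterministic. The best abstraction of polynomial size loses $\Theta(\sqrt{k/\log k})$. The lower bound allows arbitrary macros and unlimited planning time. The upper bound adds only $k$ macros, which use memory and which we do not compute efficiently. For sizes up to $\exp(k^{1-\gamma})$, with $\gamma>0$ fixed, we determine the loss within a factor $O(\sqrt{\log\log k})$.

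## Introduction

Consider a courier robot that serves the same $k$ addresses for years. Each morning it receives a list of some of them. Its motion is unreliable, and it has no time to solve a large stochastic control problem before leaving. It therefore prepares a collection of driving routines in advance, and each day it decides only how to combine them. How much travel time does this arrangement waste, and how much could a better collection save?

Lane and Kaelbling (2002) proposed such a planner. It stores one macro per site, namely a policy that reaches the site in minimum expected time, and orders the macros by solving a traveling salesman problem. They bound the error of treating the macros as deterministic in terms of the probability $\delta$ that a macro ends at the wrong site. They leave open the loss from using these macros in the first place, which they expect to be small.

We answer that question for general movement dynamics, and then answer it for every other choice of macros. The table gives worst-case ratios to the optimal policy. It concerns round trips and macros that are blind to the request. Size counts both the macros and the states at which the planner may switch between them.

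| Abstraction | Worst-case loss |
|---|---|
| Goal-seeking macros | $(1+o(1))\,k/\ln k$ |
| Best of size $L$, for $2k+1\le L\le k^{O(1)}$ | $\Theta(\sqrt{k/\log k})$ |
| Best of size $L$, for $2k+1\le L\le \exp(k^{1-\gamma})$ | $O(\sqrt{k/\log L})$ and $\Omega(\sqrt{k/(\log L\,\log\log k)})$ |
| Best $L\ge k$ Markov macros, each run until the next delivery | $\Omega\big(k/(\log k\,\log(2L/k))\big)$ |

The second row is the main result: at polynomial size, the loss of the original planner can be reduced to its square root and no further. The last row shows that under the original execution rule, no collection of $O(k)$ macros improves the worst case by more than a constant factor.

## Formal Development

This section defines the delivery problem, the abstractions we allow, and two planners.

### Domain Description

A *domain* is a finite MDP in which every step costs one. Its states are physical locations, and they include a *depot* $0$ and *sites* $[k]=\{1,\dots,k\}$. We assume that the depot and each site can be reached from every state in finite expected time. Let $d(u,v)$ be the minimum expected time to reach $v$ from $u$. It satisfies the triangle inequality.

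An *episode* is a nonempty set $S\subseteq[k]$. The robot starts at the depot, visits every site of $S$, and returns. A site of $S$ is *pending* until its first visit, which is a *delivery*. Let $V(S)$ be the minimum expected cost over all policies, with $V(\emptyset)=0$. The function $V$ is monotone. Running two policies in succession gives
$$V(S\cup S')\le V(S)+V(S').$$
Also, $d(t,0)\le V(S)$ for $t\in S$. We write $H_m=\sum_{i=1}^m 1/i$.

### Macros and Abstractions

A *macro* is a policy in the domain, in the spirit of the options of Sutton, Precup, and Singh (1999). It may randomize and may remember its trajectory since it was called. It does not see the episode or earlier calls. Some such restriction is needed, since a macro that reads every delivery bit could simply be the optimal policy. A macro that reads $j$ fixed bits can be replaced by $2^j$ of ours.

An *abstraction* consists of a library of macros and a set $W\supseteq\{0,\dots,k\}$ of *decision states*. Both are chosen from the domain before the episode is known. Its *size* is the larger of $|W|$ and the number of macros.

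A *planner* knows the domain, the episode and the whole trajectory, and it has unlimited computation. It moves the robot only by calling macros. Whenever a step ends in $W$, it may stop the current macro and call another.

The *goal-seeking* macro $o_t$, for $t\in\{0,\dots,k\}$, is a stationary policy attaining $d(\cdot,t)$, run no further than $t$. Let $\ell(S)$ be the minimum $d$-length of a tour from the depot through $S$, with $\ell(\emptyset)=0$. The *tour planner* follows such a tour with goal-seeking macros and skips sites that are already delivered. The sites it pursues form a subsequence of the tour, so its expected cost is at most $\ell(S)$.

### Optimality Criterion

The *loss* of an abstraction is the maximum, over episodes $S$, of the best planner's expected cost divided by $V(S)$. Let $\Lambda(k,L)$ be the supremum, over domains with $k$ sites, of the infimum of the loss over abstractions of size at most $L$.

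Two remarks relate this to the setting of Lane and Kaelbling. First, they do not charge for the return to the depot. None of our lower bounds charges the planner for it, so they all hold for that objective. Our upper bounds carry over with an extra factor $1+\kappa$ provided $d(t,0)\le\kappa\,d(0,t)$ for every site $t$.

Second, our hard domains share the structure their decomposition uses, namely that deliveries do not affect movement, but they are not grid floorplans. On a floorplan where moves succeed with probability $p>1/2$, following a shortest path gains at least $2p-1$ cells per step in expectation. The tour planner therefore loses at most $1/(2p-1)$ there. That guarantee comes from the geometry. We will see that near-determinism of the macros gives nothing comparable.

### Planning with Rounds

Our improved planner has two phases.

1. **Before any episode.** Store the goal-seeking macros. For each $h\in[k]$, choose a set $C_h$ of $h$ sites that minimizes $V(C_h)$, and put $g(h)=V(C_h)$. Store an optimal policy for the episode $C_h$ as a macro, called *round $h$*. Round $0$ does nothing, with $C_0=\emptyset$ and $g(0)=0$.
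2. **Given $S$.** Choose $h$ to minimize $g(h)+\ell(S\setminus C_h)$. Run round $h$ to completion, then run the tour planner on $S\setminus C_h$.

A round keeps track of its own visits and always ends at the depot. The second phase is therefore still a deterministic routing problem.

## Analysis of the Planners

We begin with a form of the random-ordering argument of Matthews (1988). Fix a set $U$ of $m$ sites and an integer $b\ge1$. Run an optimal policy for $U$, and independently rank $U$ uniformly at random. At any moment, call the $b$ highest-ranked unvisited sites *active*, or all unvisited sites if fewer remain.

**Lemma 1** *The expected number of deliveries to active sites is $G_b(m)=\sum_{i=1}^m\min(1,b/i)$.*

**Proof:** Condition on the trajectory. The site delivered when $i$ sites remain has a uniformly random rank among those $i$. □

Let $\Phi(m)=\sum_{j=1}^m1/H_j=(1+o(1))\,m/\ln m$.

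**Theorem 1** *In every domain, $\ell(S)\le\Phi(|S|)\,V(S)$. Conversely, for $k\ge3$ there is a domain with $\delta=0$ in which the goal-seeking macros have loss at least $(k-1)/(H_k+1)$, even if every state is a decision state.*

**Proof:** Apply Lemma 1 with $b=1$ to a set $U\subseteq S$ of size $m$. Let $t_1,\dots,t_J$ be the successive active sites, and put $t_0=t_{J+1}=0$. When $t_i$ is reached, the history and the ranking determine $t_{i+1}$. The conditional expected time to reach it is at least $d(t_i,t_{i+1})$. Hence
$$\mathrm E\sum_{i=0}^J d(t_i,t_{i+1})\le V(U)\le V(S),\qquad \mathrm EJ=H_m .$$
Some outcome therefore gives a tour through $j\ge1$ sites of $U$ with length at most
$$\frac{j\,V(S)}{H_m}\le V(S)\sum_{i=m-j+1}^{m}\frac1{H_i}.$$
Start with $U=S$, remove these $j$ sites, and repeat. Concatenating the tours and shortcutting the depot proves the first claim.

For the second claim, let the states be $0,\dots,k$, with the following actions everywhere:

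- Action $t\in[k]$ moves to $t$ with probability $1/(k-1)$ and otherwise stays put.
- *Drift* moves to a uniformly random site.
- *Home* moves to the depot.

Repeating action $t$ reaches $t$ from any other state in $k-1$ expected steps. Drifting once first costs $1+(1-1/k)(k-1)=k-1+1/k$, and any other first action costs $k$. So $o_t$ uses only action $t$. It never enters another site, which gives $\delta=0$.

Every step of a goal-seeking macro makes a delivery with probability at most $1/(k-1)$. The episode $[k]$ thus costs any planner at least $k(k-1)$. Drifting until all sites are visited and then going home costs $kH_k+1$. □

Rounds help because one of them always leaves few sites for the tour.

**Lemma 2** *For every episode $S$ and integer $m\ge1$, some $h$ satisfies $g(h)\le(k/m)V(S)$ and $|S\setminus C_h|\le m$.*

**Proof:** Put $\lambda=V(S)/m$, and choose $h$ to minimize $g(h)-\lambda h$. Comparison with $h=0$ gives $g(h)\le\lambda k$. With $j=|S\setminus C_h|$, we have
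$$g(h)+\lambda j\le g(h+j)\le V(C_h\cup S)\le g(h)+V(S),$$
so $j\le m$. □

**Theorem 2** *Every domain has an abstraction of size $2k+1$ with loss at most $(2\sqrt2+o(1))\sqrt{k/\ln k}$.*

**Proof:** By Lemma 2 and Theorem 1, planning with rounds costs at most $(k/m+\Phi(m))V(S)$ for every $m$. Take $m=\lceil\sqrt{(k\ln k)/2}\,\rceil$. □

## Limits on All Abstractions

We now show that no abstraction of polynomial size does better, and then turn to larger libraries and to the original execution rule. The first tool says that a small abstraction cannot find states that are useful to only a few episodes.

**Lemma 3** *Let $S$ be a random episode of fixed size $m$. Let $B(S)$ be a set of non-depot states that contains each fixed state with probability at most $\varepsilon$. Suppose that for every value of $S$ and every policy, the expected number of deliveries made within the first $T$ steps and before entering $B(S)$ is at most $m/4$.*

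*If $4\varepsilon L^2T^2\le1$, then for every abstraction of size at most $L$ there is a value of $S$ on which every planner needs at least $(T+1)/2$ expected steps to make its last delivery.*

**Proof:** For a macro $o$ and a decision state $w$, let $p_{o,w}(S)$ be the probability that $o$, started at $w$ and never stopped, is in $B(S)$ after one of its first $T$ steps. The law of this run does not depend on $S$, so $\mathrm E\,p_{o,w}(S)\le\varepsilon T$. Fix a value of $S$ with $\sum_{o,w}p_{o,w}(S)\le\varepsilon L^2T$.

A planner makes at most $T$ calls in its first $T$ steps, and each call is a prefix of a fresh run of this kind. It therefore enters $B(S)$ in that time with probability at most $\varepsilon L^2T^2\le1/4$. By Markov's inequality, it makes all $m$ deliveries in that time without first entering $B(S)$ with probability at most $1/4$. So with probability at least $1/2$ it needs at least $T+1$ steps. □

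### Abstractions of Polynomial Size

**Theorem 3** *Fix an integer $a\ge1$. For all large $k$ there is a domain with $k^{O(a)}$ states in which every abstraction of size at most $k^a$ has loss $\Omega(a^{-1}\sqrt{k/\ln k})$. Its goal-seeking macros have $\delta=0$.*

**Proof:** Let $z=\lceil\ln k\rceil$ and $D=6a+9$. Choose a prime $q$ with $\frac12\sqrt{k/z}\le q\le\sqrt{k/z}$. For large $k$ we have $q\ge k^{1/3}>D$.

The domain has a *landing* for each point of $\mathbb F_q^2$, and each landing has $z$ sites of its own. It has a *lobby* for each polynomial over $\mathbb F_q$ of degree less than $D$. The moves are as follows.

- From the depot, the robot may enter any lobby.
- From lobby $f$, it moves to landing $(x,f(x))$ for a uniformly random $x$.
- From a landing, it may enter any of that landing's sites or go to the depot.
- From a site, it goes to the depot.

The remaining $k-q^2z$ sites can be entered directly from the depot and play no role. A goal-seeking macro never enters a wrong site, since doing so only delays its return to the depot. Thus $\delta=0$.

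Let $S_f$ consist of the $m=qz$ sites whose landings lie on the graph of $f$. To serve $S_f$, enter lobby $f$ repeatedly, and deliver to a pending site whenever the landing has one. Each trip takes at most four steps. The episode ends once each of the $q$ landings has been drawn $z$ times.

To count the draws, place them at the times of a Poisson process of rate $q$. The time $Y_x$ of the $z$th draw of $x$ is a sum of $z$ independent unit exponentials, so $\mathrm E\,e^{Y_x/2}=2^z$. By Wald's identity and Jensen's inequality, the expected number of draws is
$$q\,\mathrm E\max_xY_x\le2q\ln(q2^z)\le3qz .$$
Hence $V(S_f)\le12qz$.

Now choose $f$ uniformly, and let $B(S_f)$ consist of lobby $f$ alone. Then $\varepsilon=q^{-D}\le k^{-2a-3}$. Distinct polynomials agree at fewer than $D$ points, so any other lobby leads to the graph of $f$ with probability less than $D/q$. Each such arrival permits at most one delivery. The hypothesis of Lemma 3 therefore holds with $T=\lfloor q^2z/(4D)\rfloor$.

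Since $T\le k$ and $L\le k^a$, we also have $4\varepsilon L^2T^2\le1$. Some $S_f$ thus costs every planner at least $q^2z/(8D)$, and the loss is at least $q/(96D)$. □

Theorems 2 and 3 give $\Lambda(k,L)=\Theta(\sqrt{k/\log k})$ for $2k+1\le L\le k^{O(1)}$. The $z$ sites per landing are what make the bounds meet. With one site per landing, the optimal policy would itself pay a coupon-collecting factor, and the construction would give only $\sqrt k/\log k$.

The same example limits abstractions that merely predict costs, whatever their form. Keep the lobbies of the constant polynomials and an arbitrary subset of the others. Then $V(S_f)\le12qz$ if lobby $f$ is present, and $V(S_f)\ge q^2z/D$ if it is absent. Estimates satisfying $V\le\widetilde V\le\alpha V$ with $\alpha<q/(12D)$ therefore determine the subset. Storing them requires $\Omega(q^D)$ bits in the worst case, which exceeds $k^a$.

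### Scaling to Large Libraries

**Theorem 4** *Fix $0<\gamma<1$. There are constants $c,C>0$ such that, for large $k$ and $2k+1\le L\le\exp(k^{1-\gamma})$,*
$$c\sqrt{\frac{k}{\ln L\,\ln\ln k}}\le\Lambda(k,L)\le C\sqrt{\frac{k}{\ln L}} .$$
*The domains used for the lower bound have superpolynomially many states.*

**Proof of the upper bound:** Let $b=\lfloor\ln L/(7\ln k)\rfloor$. If $b=0$, Theorem 2 suffices. Otherwise we add macros that let the planner imitate the process of Lemma 1.

Consider a start $u\in\{0,\dots,k\}$ and a nonempty set $R$ of at most $b$ sites, with $u\notin R$. A policy that reaches $R$ from $u$ in finite expected time has an *exit law*, the distribution of the first site of $R$ that it visits. Partition $[0,1]^R$ into cubes of side $k^{-4}$. For each cube that contains an exit law, store one policy with its exit law in that cube. Choose it so that its expected duration is at most twice the infimum over all such policies.

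Together with the macros of Theorem 2, the library has size at most
$$(k+1)k^b(k^4+1)^b+2k+1\le k^{7b}\le L .$$

A *sweep* starts at the depot with pending set $U$. The planner draws a ranking of $U$ and maintains a simulated history of the optimal policy for $U$. It advances the simulation in *stages*, each ending at the next delivery to an active site.

At the start of a stage, the real and simulated robots are at the same state $u$. Given the simulated history and the ranking, the stage has an active set $R$, an exit law $\nu$ and an expected duration $\tau$. The planner runs the macro stored for $u$, $R$ and the cube of $\nu$ until it reaches some $t\in R$. This macro has an exit law $\nu'$ and expected duration at most $2\tau$.

With probability $\min(1,\nu(t)/\nu'(t))$, the planner extends the simulation by a stage sampled conditionally on ending at $t$. Otherwise it aborts. After an abort or the last stage, it sends the robot to the depot.

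By induction on the stages, each simulated history occurs with at most its probability in the process of Lemma 1. The stages therefore cost at most $2V(U)$ in expectation, and the whole sweep costs at most $3V(U)$.

A stage aborts with probability at most $bk^{-4}\le k^{-3}$. There are at most $k$ stages, so the sweep aborts with probability at most $k^{-2}$. Completed stages end at distinct sites of $U$, and the real robot visits all of them. The expected number of real deliveries is thus at least
$$G_b(|U|)-1/k\ge G_b(|U|)/2 .$$

Put $\Psi(n)=\sum_{j=1}^n1/G_b(j)$. Since $G_b$ is increasing, each sweep lowers $\Psi(|U|)$ by at least $1/2$ in expectation. At most $2\Psi(m)$ sweeps are therefore expected when at most $m$ sites are pending. Running the round of Lemma 2 and then sweeping gives loss at most $k/m+6\Psi(m)$.

Take $m=\lceil\sqrt{k\ln L}\,\rceil$, so that $m/b\ge k^{\gamma/2}$. We have $G_b(j)=j$ for $j\le b$, and $G_b(j)\ge b\max(1,\ln(j/b))$ for $j>b$. Splitting the sum at $b$ and $\sqrt{mb}$, and using $b\ge\ln L/(14\ln k)$, gives
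$$\Psi(m)\le H_b+\sqrt{m/b}+\frac{2m}{b\ln(m/b)}=O\!\left(\frac{m}{\ln L}\right).$$
Both terms of the loss are $O(\sqrt{k/\ln L})$. □

**Proof of the lower bound:** Let $\rho=\ln(4L^2k^4)=\Theta(\ln L)$ and $m=\lceil\sqrt{k\rho\ln\ln k}\,\rceil$. For large $k$ we have $\rho\le m\le k$. For $1\le j\le m$, put $\mu_j=jm/k$ and
$$x_j=\begin{cases}9\mu_j&\text{if }\mu_j\ge\rho,\\[2pt] \dfrac{9\rho}{1+\ln(\rho/\mu_j)}&\text{if }\mu_j<\rho.\end{cases}$$
In both cases $x_j\ge9\mu_j$.

The domain has a lobby for each nonempty $A\subseteq[k]$ with $|A|\le m$. The depot leads to any lobby, and every site leads to the depot. From lobby $A$, the robot moves to each site of $A$ with probability $1/(kx_{|A|})$ and otherwise stays. These probabilities sum to at most one, because $x_j\ge9\mu_j$.

Let $S$ be a uniformly random set of $m$ sites. Always entering the lobby of the pending set gives
$$V(S)\le\sum_{j=1}^m\left(2+\frac{kx_j}{j}\right)\le3k\sum_{j=1}^m\frac{x_j}{j}.$$
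In the last sum, the terms with $\mu_j\ge\rho$ contribute at most $9m^2/k$. Group the other terms by the integer $i$ with $e^{i-1}<\rho/\mu_j\le e^i$, where $1\le i\le\lceil\ln k\rceil$. Within a group, $x_j\le9\rho/i$ and $\sum1/j\le2$. These terms contribute at most $18\rho H_{\lceil\ln k\rceil}$. Hence $V(S)=O(k\rho\ln\ln k)$.

Let $B(S)$ contain the lobbies $A$ with $|A\cap S|\ge x_{|A|}$. The Chernoff bound holds for sampling without replacement (Hoeffding 1963). For $|A|=j$ it gives
$$\Pr[\,|A\cap S|\ge x_j\,]\le(e\mu_j/x_j)^{x_j}.$$
If $\mu_j\ge\rho$, this is $(e/9)^{9\mu_j}\le e^{-\rho}$. Otherwise put $y=\rho/\mu_j$. Since $1+\ln y\le2\sqrt y$, we have $x_j/(e\mu_j)\ge\sqrt{ey}$, and the bound is at most $e^{-9\rho/2}$. So we may take $\varepsilon=e^{-\rho}$.

Outside $B(S)$, a step makes a delivery with probability at most $1/k$. Lemma 3 applies with $T=\lfloor mk/4\rfloor\le k^2$. Some $S$ costs every planner at least $mk/8$, so the loss is $\Omega(m/(\rho\ln\ln k))$, as claimed. □

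### Markov Macros Run to the Next Delivery

Lane and Kaelbling use a narrower kind of macro than ours. Call a macro *flat* if it is a stationary, possibly randomized, policy and each call runs exactly until the next delivery. For the lower bound, we make the final return to the depot free.

**Theorem 5** *For $k\ge2$ there is a domain with $O(k^3)$ states and at most two actions per state in which every library of $L\ge k$ flat macros has loss at least*
$$\frac{k}{64\,(H_k+1)\ln(8L/k)} .$$

**Proof:** Let $M=k^2$. From the depot, a forced ride of $M$ steps ends at one of $k$ doors, chosen uniformly. At door $t$, the robot may return to the depot in one step or enter corridor $t$. The corridor is a two-way deterministic path of $M$ edges that ends at site $t$. Entering only the corridors of pending sites gives, for every $S$,
$$V(S)\le(M+1)kH_k+2Mk\le2Mk(H_k+1).$$

For a given macro, let $\mu(t)$ be the probability that $t$ is the first site it reaches from the depot. We may assume that the planner has finite expected cost, so $\mu$ sums to one for every macro it calls. Each call passes through the depot. Consider its portion from the first depot visit onward, with pending set $U$. We claim that the expected length of this portion is at least
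$$\max\Big\{Mk\max_t\mu(t),\ \ 2M^2\mu([k]\setminus U)\Big\}.\tag{1}$$

For the first term, a ride ends at door $t$ with probability $1/k$. The expected number of rides is therefore at least $k\mu(t)$.

For the second, fix $t\notin U$ with $\mu(t)>0$. Let $n_j>0$ be the expected number of inward crossings of the $j$th edge of corridor $t$. The call cannot end in this corridor, so $n_j$ is also the expected number of outward crossings. Because the policy is stationary, its odds of moving inward between edges $j$ and $j+1$ are $n_{j+1}:n_j$.

By the gambler's ruin formula, an entry into the corridor reaches the site before returning to the door with probability $n_1^{-1}/\sum_jn_j^{-1}$. The expected number of entries is $n_1$. By Cauchy–Schwarz,
$$\mu(t)\le\frac1{\sum_jn_j^{-1}}\le\frac{\sum_jn_j}{M^2}.$$
The expected time in the corridor is $2\sum_jn_j$. Summing over $t\notin U$ proves (1).

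Put $s=8\ln(8L/k)$. Call a macro *wide* if $\max_t\mu(t)\le1/s$. Say that a call is *cheap* if its macro is wide and $\mu([k]\setminus U)\le1/(2k)$. By (1), every other call costs at least $Mk/s$ in expectation.

Let $N(S)$ be the number of wide macros with $\mu(S)\ge3/4$. Only these can have cheap calls in episode $S$. If $S$ is a uniformly random subset of $[k]$, Hoeffding's inequality shows that a wide macro is counted with probability at most $e^{-s/8}=k/(8L)$. We can therefore fix $S$ with $|S|-2N(S)\ge k/4$.

In a cheap call, the first site reached from the depot has $\mu(t)>1/(2k)$ with probability at least $1/2$. Such a site must be pending. Once it is delivered, no later call of that macro is cheap. Hence the expected number of cheap calls is at most $2N(S)$.

There are exactly $|S|$ calls, so the expected cost is at least $(k/4)\,Mk/s$. Dividing by the bound on $V(S)$ completes the proof. □

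For $k+1\le L=O(k)$, this matches Theorem 1 up to a constant, since the tour planner can be executed with flat macros.

## Related Work

The question answered by Theorem 1 comes from Lane and Kaelbling (2002). Earlier, Hauskrecht *et al.* (1998) and Parr (1998) built libraries that are nearly optimal for all boundary values of a region, and these libraries can be exponentially large. Our grid of exit laws resembles their discretization of exit values. Jinnai *et al.* (2019) prove that it is hard to choose options that minimize planning time. Zahavy *et al.* (2019) bound the loss of local rules for ordering one option per reward in deterministic, discounted problems. Our lower bounds are unconditional and allow any ordering rule.

Other work treats a single task known in advance. Nawaz and Ornik (2023) prove NP-hardness and give a heuristic for visiting a set of targets in an MDP. Haslegrave, Sauerwald, and Sylvester (2020) prove PSPACE-completeness for the optimal cover time of biased walks on directed graphs. Rohwedder and Zenklusen (2026) give approximation algorithms and compact policies for MDPs with submodular rewards. These results do not address one library that must serve every episode.

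The closest techniques come from sketching set functions (Goemans *et al.* 2009; Balcan *et al.* 2012; Badanidiyuru *et al.* 2012). Monotone subadditive functions have polynomial-size sketches with ratio $\sqrt k$ times a polylogarithm, and ratio $o(\sqrt k)$ is impossible in general. We take two ideas from this literature: the use of large families with small intersections, and the counting argument after Theorem 3. Lemma 2 is related to the greedy construction of Cohavi and Dobzinski (2014).

Sketching results estimate values and do not supply macros that achieve them. They also do not give the right order for delivery costs. The estimate $\min_h[g(h)+\ell(S\setminus C_h)]$ uses $O(k^2)$ numbers and has ratio $o(\sqrt k)$, below the barrier for general subadditive functions. The saving comes from Lemma 1, which applies the argument of Matthews (1988) to a controlled process.

In Theorem 3, the graphs of polynomials form the set design used by Nisan and Wigderson (1994). The effect of collecting many copies of each coupon was studied by Newman and Shepp (1960).

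## Conclusions

Deterministic macro outcomes do not ensure a good abstraction. For round-trip delivery with macros that are blind to the request, goal-seeking macros lose $(1+o(1))k/\ln k$ in the worst case. Adding $k$ rounds reduces this to $O(\sqrt{k/\log k})$, and no abstraction of polynomial size has a better worst-case order. In particular, a deterministic routing problem already attains the best order available to any such abstraction.

Three limitations remain. For superpolynomial sizes, the bounds of Theorem 4 differ by a factor of order $\sqrt{\log\log k}$. Our upper bounds count macros and do not bound the time or space needed to construct them. Finally, when the robot need not return to the depot, we have proved the upper bounds only under a bound on the asymmetry of travel times.
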